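# Finding Minimum Congestion Spanning Trees by Deleting and Restoring Edges

Claude

*Autonomous unpublished manuscript*

Given a connected graph with $n$ vertices and $m$ edges, a positive integer $k$, and for each edge a weakly convex cost that depends on how many trees use it, we seek $k$ spanning trees, not necessarily disjoint, of least total cost. Werneck and Setubal showed that $O(m\log m+k^2n^2)$ time suffices, when costs can be evaluated in constant time, by a reduction to the Roskind–Tarjan algorithm for disjoint trees. We give a short, self-contained proof of the same bound. Its main step is a three-line recursion that inserts an edge into $k$ forests. The recursion deletes an edge that could go in either of two forests, calls itself, and restores the edge. Counting shows that one of the two forests still has room for it. The proof uses no matroid theory, augmenting sequences, or union-find structures.

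## 1. INTRODUCTION

This note concerns the cost of sharing edges among spanning trees. Let $G=(V,E)$ be a connected undirected graph with $n$ vertices and $m$ edges, possibly with parallel edges, and let $k$ be a positive integer. If $i$ trees use an edge $e$, each pays a penalized weight $w_p(e,i)$. The *aggregate cost* of $e$ is then $W_e(i)=i\,w_p(e,i)$, with $W_e(0)=0$. Werneck and Setubal [2000] posed the following problem, which they named kMSTc:

> Choose spanning trees $T_1,\dots,T_k$ of $G$ so as to minimize $\sum_{e\in E}W_e(i_e)$, where $i_e$ is the number of chosen trees that contain $e$.

Write $c(e,j)=W_e(j)-W_e(j-1)$ for the *incremental cost* of the $j$-th use of $e$. The *weak convexity condition* says that

$$c(e,1)\le c(e,2)\le\dots\le c(e,k)\qquad\text{for every } e\in E. \tag{1}$$

We allow $W_e(j)=+\infty$, in which case $c(e,j)=+\infty$. Evaluating, subtracting and comparing costs are assumed to take constant time.

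The main theorem of Werneck and Setubal is that, under (1), kMSTc can be solved in $O(m\log m+k^2n^2)$ time. They replace each edge by $k$ parallel edges and adapt the algorithm of Roskind and Tarjan [1985] for minimum-cost disjoint spanning trees. Most of the difficulty lies in that algorithm. Its optimality rests on the fact that unions of $k$ forests form a matroid. It inserts an edge by searching for a sequence of swaps among the forests, and one must prove that these swaps are valid when performed together. One must also schedule the search so that it takes $O(kn)$ time. Arkhipov and Kolmogorov [2024, Section 3] give a recent account of this method.

Faster algorithms for packing forests have since been found, for example by Gabow and Westermann [1992]. Fleischmann et al. [2026] find minimum-cost disjoint trees in randomized $m^{1+o(1)}$ time for polynomially bounded integer costs, using almost-linear-time minimum-cost flow. On the side of simplicity, Kaiser [2012] gave a short elementary proof of the tree-packing theorem of Nash-Williams [1961] and Tutte [1961]. That proof treats the unweighted problem and does not establish the time bound above.

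We prove the theorem of Werneck and Setubal from first principles (Theorem 3). The running time is unchanged. Table 1 shows what is simplified.

Table 1. The two proofs compared.

| step | via Roskind and Tarjan | this note |
|---|---|---|
| inserting an edge | labeling search for a swap sequence | delete, recurse, restore |
| validity of an insertion | analysis of the whole sequence | one count of edges |
| $O(kn)$ time per insertion | cyclic scanning of the forests | a mark is removed once and set once |
| optimality | parallel-edge reduction, matroid union, greedy theorem | one count of cheap terms |

Several ingredients are borrowed. The heap of incremental costs comes from Werneck and Setubal. Clumps, their use in avoiding failed searches, and rooting the forests at an end of the new edge come from Roskind and Tarjan. Shrinking a set until every forest spans it goes back to the partition algorithm of Edmonds [1965], and also drives Kaiser's proof. These two arguments are the closest to ours in spirit. It is also known that an augmentation merges two components of one forest and preserves all other components [Arkhipov and Kolmogorov 2024, Section 3.3]. Our contribution is to make this property the hypothesis of an induction that deletes one edge at a time, so that it no longer has to be deduced from a swap sequence.

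## 2. INSERTING ONE EDGE

### 2.1 Forests and Clumps

We maintain forests $F_1,\dots,F_k$, each with vertex set $V$, and write $i_e$ for the number of them that contain $e$. Occurrences of an edge in different forests are treated as distinct parallel copies. There are at most $k(n-1)$ copies in all.

An edge *fits* in a forest if its ends lie in different components. A forest $F'$ *spans* a forest $F$ if any two vertices connected in $F$ are also connected in $F'$. A forest with $r$ edges has $n-r$ components, so we have:

**(A)** If $F'$ spans $F$, then $|F'|\ge|F|$. If equality holds, the two forests have the same components as vertex sets.

A *clump* is a nonempty set of vertices on which every $F_i$ induces a connected subgraph. Clearly:

**(B)** The union of two intersecting clumps is a clump.

A forest has at most $|S|-1$ edges inside a nonempty set $S$, with equality exactly when it induces a connected subgraph on $S$. Hence:

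**(C)** $S$ is a clump if and only if the forests together have $k(|S|-1)$ copies inside $S$. In particular, a clump remains a clump if the forests change and no $i_e$ decreases.

### 2.2 The Procedure

Let $e=(u,v)$, with $u\neq v$, be an edge of which we want to add a copy. At any moment, let $S$ be the set of vertices that are connected to $u$ in *every* forest. An edge *leaves* $S$ if exactly one of its ends is in $S$.

> **Insert($e$)**
>
> 1. If $v\notin S$, add $e$ to a forest in which it fits, and return *success*.
> 2. If no edge of any forest leaves $S$, return $S$.
> 3. Take an edge $f$ of some $F_i$ that leaves $S$, and a forest $F_j$ in which the end of $f$ outside $S$ is not connected to $u$. Delete $f$ from $F_i$ and call Insert($e$). Then add $f$ to $F_i$ if it fits there, and to $F_j$ otherwise. Return the result of the call.

For example, let $F_1=\{uw,wv\}$ and $F_2=\{uv\}$, and insert a second copy of $uv$. Here $S=\{u,v\}$, so Step 3 may delete $f=uw$ from $F_1$, with $j=2$. The recursive call adds $uv$ to $F_1$. Now $f$ does not fit in $F_1$, and it goes to $F_2$.

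THEOREM 1. *Insert($e$) creates no cycle in any forest, and ends in one of two ways.*

*(a) It returns a clump containing $u$ and $v$, and the forests are as they were.*

*(b) It returns success, the forests hold their former copies and one new copy of $e$, and each forest spans its former self.*

PROOF. We use induction on the total number of copies.

In Step 1, some forest does not connect $v$ to $u$. The edge $e$ fits there, and (b) holds.

If Step 2 returns $S$, then $u,v\in S$. Each forest contains a path from $u$ to each vertex of $S$, and no such path can leave $S$. So $S$ is a clump, and (a) holds.

In Step 3, the index $j$ exists by the definition of $S$. The ends of $f$ are connected in $F_i$ but not in $F_j$, so $j\ne i$. Just after the deletion, $f$ therefore fits in two different forests, $F_i$ and $F_j$. Apply the induction hypothesis to the recursive call.

If the call returns a clump, it has changed nothing, and $f$ goes back to $F_i$. The clump survives by (C), so (a) holds.

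If the call succeeds, every forest spans what it was just before the call, and the total number of copies has grown by one. By (A), the components have changed in only one forest. **So $f$ still fits in $F_i$ or in $F_j$**, and restoring it creates no cycle.

Afterwards the ends of $f$ are connected in $F_i$, either because $f$ was added there or because it did not fit. Thus $F_i$ regains every connection that was lost by the deletion. No other forest has lost any connection, so (b) holds. □

### 2.3 Implementation

THEOREM 2. *Insert($e$), including its recursive calls, can be carried out in $O(kn)$ time.*

PROOF. Step 3 makes a single recursive call. A run therefore consists of a phase of at most $k(n-1)$ deletions, followed by a phase of additions.

Store the forests as doubly linked adjacency lists. In each forest we keep a mark on exactly those vertices that are connected to $u$. One traversal per forest sets the marks and records the distances from $u$.

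*Deletions.* The edge $f$ has an end in $S$, so it lies in the tree of $F_i$ that contains $u$. After deleting $f$, traverse the component of its end farther from $u$, and unmark it. Each vertex is unmarked at most once per forest, so this takes $O(kn)$ time in total.

During this phase $S$ only shrinks. When a vertex $w$ is first unmarked in some forest, or is unmarked there from the start, do two things:

- Record that $w\notin S$, together with the index of that forest. These records supply the forests needed in Steps 1 and 3.
- Put all copies incident with $w$ on a work list. Each copy is listed at most twice.

To find an edge that leaves $S$, take copies off the list until one appears that is undeleted and has an end in $S$. A copy passed over is already deleted or has both ends outside $S$, so it is not needed later. If the list runs out, no edge leaves $S$. All this takes $O(kn)$ time.

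*Additions.* Just after $f$ was deleted, one of its ends was marked in $F_i$, and one was marked in $F_j$. By Theorem 1, these ends are still connected to $u$ in the respective forests when $f$ is restored. Likewise, the end $u$ of $e$ is marked in every forest.

So whenever we try an edge in a forest, one of its ends is marked, and the edge fits exactly when its other end is unmarked. Before adding the edge, traverse the component of that other end and mark it. Each vertex is marked at most once per forest, so this phase also takes $O(kn)$ time. □

## 3. AN EXACT ALGORITHM

The algorithm follows the pattern of Kruskal's. It starts with $k$ empty forests and the partition of $V$ into singleton *classes*. A binary heap initially holds all the edges, and the key of $e$ is $c(e,i_e+1)$. We set $c(e,k+1)=c(e,k)$ so that keys are always defined.

While the heap is nonempty, let $e=(u,v)$ be an edge of minimum key, and proceed as follows.

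- If $u$ and $v$ are in the same class, remove $e$ from the heap.
- Otherwise call Insert($e$). On success, increase $i_e$ by one and update the key of $e$. If a clump is returned, merge all the classes that meet it.

Two invariants hold. First, *every class is a clump*, by Theorem 1, (B) and (C). Second, *every edge between different classes is in the heap*, because classes are never split.

### 3.1 Running Time

There are at most $m$ removals and at most $k(n-1)$ successes. A returned clump contains $u$ and $v$, so it merges at least two classes, and this happens at most $n-1$ times.

Keep the class of each vertex in an array. A class test then takes $O(1)$ time, and a merge takes $O(n)$ time. By Theorem 2, the $O(kn)$ calls to Insert and the merges take $O(k^2n^2)$ time altogether.

The heap operations take $O((m+kn)\log m)$ time. The term $kn\log m$ is at most $m\log m$ if $kn\le m$, and at most $k^2n^2$ otherwise. The total time is therefore $O(m\log m+k^2n^2)$.

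### 3.2 Optimality

When the heap is empty, no edge joins different classes. Since $G$ is connected, $V$ is then a single class, and hence a clump. So the forests are spanning trees, and there have been exactly $N=k(n-1)$ successes. Let $a_t$ be the key of the edge inserted at the $t$-th success, taken just before the insertion. The cost of the output is $a_1+\dots+a_N$.

Consider any $k$ spanning trees, and suppose that they use each edge $e$ exactly $i_e^*$ times. Their cost is the sum of the $N$ *terms* $c(e,j)$ with $e\in E$ and $1\le j\le i_e^*$. List these terms as $b_1\le\dots\le b_N$. It suffices to show that $b_t\ge a_t$ for every $t$.

Look at the state of the algorithm just before the $t$-th successful call, when $\sum_e i_e=t-1$. We count the terms that are smaller than $a_t$.

- The edges inside a class $X$ supply at most $k(|X|-1)$ terms of any size, since each of the $k$ trees has at most $|X|-1$ edges inside $X$. As $X$ is a clump, this bound equals the sum of $i_e$ over those edges.
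- An edge $e$ between classes is in the heap, so $c(e,i_e+1)\ge a_t$. By (1), it supplies at most $i_e$ terms smaller than $a_t$.

Altogether, at most $\sum_e i_e=t-1$ terms are smaller than $a_t$. Hence $b_t\ge a_t$. This completes the proof of the theorem of Werneck and Setubal:

THEOREM 3. *Let $G$ be connected, and let the aggregate costs satisfy the weak convexity condition (1) and be computable in constant time. Then $k$ spanning trees minimizing $\sum_{e\in E}W_e(i_e)$ can be found deterministically in $O(m\log m+k^2n^2)$ time.*

## 4. FINAL REMARKS

Convexity was used only in the second item of the last count. No assumption was made about the signs, integrality or distinctness of the costs.

The disjoint case is included. Given edge weights $w$, take $W_e(1)=w(e)$ and $W_e(i)=+\infty$ for $i\ge2$. The output has finite cost exactly when $G$ has $k$ edge-disjoint spanning trees, and it is then a minimum-weight family of such trees. The argument thus also reproves the $O(m\log m+k^2n^2)$ bound of Roskind and Tarjan.

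## REFERENCES

Arkhipov, P. and Kolmogorov, V. 2024. Faster algorithms for packing forests in graphs and related problems. arXiv:2409.20314.

Edmonds, J. 1965. Minimum partition of a matroid into independent subsets. *Journal of Research of the National Bureau of Standards 69B*, 67–72.

Fleischmann, H., Saranurak, T., Wang, B., and Zhou, Z. 2026. Exact (min-cost) arborescence packing and tree packing in almost-linear time. arXiv:2612.22926.

Gabow, H. N. and Westermann, H. H. 1992. Forests, frames, and games: Algorithms for matroid sums and applications. *Algorithmica 7*, 465–497.

Kaiser, T. 2012. A short proof of the tree-packing theorem. *Discrete Mathematics 312*, 1689–1691. arXiv:0911.2809.

Nash-Williams, C. St. J. A. 1961. Edge-disjoint spanning trees of finite graphs. *Journal of the London Mathematical Society 36*, 445–450.

Roskind, J. and Tarjan, R. E. 1985. A note on finding minimum-cost edge-disjoint spanning trees. *Mathematics of Operations Research 10*, 4, 701–708.

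Tutte, W. T. 1961. On the problem of decomposing a graph into $n$ connected factors. *Journal of the London Mathematical Society 36*, 221–230.

Werneck, R. F. and Setubal, J. C. 2000. Finding minimum congestion spanning trees. *ACM Journal of Experimental Algorithmics 5*.
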